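# The AoI Violation Probability of the GI/GI/1/2* System: Exact Expression and Bounds with a Sharp Relative Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freshness requirements in status update systems are often stated through the probability $P(d)$ that the Age of Information (AoI) exceeds a limit $d$. For the non-preemptive GI/GI/1/2* system, Champati, Al-Zubaidy and Gross proposed an upper bound on $P(d)$ with an additive guarantee, which says little when $P(d)$ is small. We give an explicit upper bound with a relative guarantee, for all positive inter-arrival and service times with finite means. If the departure rate is given, the bound overestimates $P(d)$ by at most $\frac32P(2d/3)$, at every load and every age limit. Neither constant can be improved by a bound that is continuous in the service-time distribution. If the departure rate is unknown, an expectation over $n$ services replaces it, at the cost of a factor $1+1/n$ in the guarantee. We also derive an exact expression for $P(d)$. When the server can idle, it is a series whose truncations give geometrically convergent two-sided bounds. Finally, we determine the sharp rescalings of $d$ under which the violation probabilities of GI/GI/1/1 and GI/GI/1/2* bound each other up to universal constants.

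## I. Introduction

A controller that observes a process over a network acts on the most recent sample it has received. The age of that sample is the Age of Information (AoI) [2]. In time-critical applications, the quantity of interest is the *violation probability* $P(d)$ that AoI exceeds a limit $d$, and its target value is typically very small.

Since stale packets are of no use to the receiver, two non-preemptive systems with minimal storage are natural. The GI/GI/1/1 system drops every packet that finds the server busy. The GI/GI/1/2* system has one waiting place, in which a new arrival overwrites the stored packet.

Costa, Codreanu and Ephremides [3] analysed both systems with exponential inputs. For GI/GI/1/1, the mean AoI is given in [8], and Kesidis, Konstantopoulos and Zazanis [5] found the whole distribution. For GI/GI/1/2*, the exact results we know of require one memoryless input. Inoue et al. [4] solved M/GI/1/2* and GI/M/1/2*, and [6], [7] treat Poisson arrivals by other methods. Cao [9] recently obtained exact results and certified approximations with general inputs, for slotted first-come-first-served queues that block packets instead of replacing them.

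The closest work is that of Champati, Al-Zubaidy and Gross [1]. Let $\lambda$, $\mu$ and $\nu$ be the arrival, service and departure rates. For any $\hat\nu\ge\nu$, Theorems 9 and 10 of [1] give an upper bound $\Phi_2$ for GI/GI/1/2* and state that

$$\Phi_2(d)\le\frac{\hat\nu}{\nu}P(d)+\hat\nu\eta,\qquad \eta=\frac1\lambda+\frac1\mu-\frac1\nu. \tag{1}$$

The error term does not decrease with $d$, and the authors note that their bounds can be loose at large age limits. The rate $\nu$ is not computed in general. Moreover, $\eta$ can be negative, so (1) does not hold for all renewal arrivals (Remark 2).

We obtain the following results for positive inter-arrival and service times with finite means.

- **A relative guarantee (Theorem 2).** For any $\hat\nu$ with $\nu\le\hat\nu\le\min\{\lambda,\mu\}$, an explicit bound $\Phi$ satisfies
$$0\le\Phi(d)-P(d)\le\frac32\,\frac{\hat\nu}{\nu}\,P(2d/3)\qquad\text{for all }d\ge0. \tag{2}$$
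We give a closed-form $\hat\nu$ with $\hat\nu/\nu\le4$, and an $n$-step one with $\hat\nu/\nu\le1+1/n$. The bound also has the same exponential decay rate as $P$, and satisfies additive guarantees that do not involve $\nu$.
- **Optimality (Theorem 3).** Among bounds that are continuous in the service-time distribution, in a weak sense defined below, the factor $2/3$ cannot be increased. At $2/3$, the factor $3/2$ cannot be decreased.
- **An exact expression (Theorems 1 and 4).** We express $P(d)$ in terms of the input distributions. When the server can idle, truncation gives bounds whose gap is at most $\Phi(d)$ times a geometrically decreasing factor. This factor depends on the distributions but not on $d$.
- **The effect of the waiting place (Theorem 5).** The violation probability $P_1$ of GI/GI/1/1 satisfies $P(d)\le4P_1(2d/3)$ and $P_1(d)\le4P(d/2)$, and both rescalings are optimal. This addresses the comparison raised in [1, Remark 2].

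Section II sets up the model and Section III develops the tools. Section IV treats GI/GI/1/2*, Section V compares it with GI/GI/1/1, and Section VI concludes.

## II. Notation and Definitions

Packets arrive at times $T_0=0$ and $T_j=Z_1+\dots+Z_j$ to an initially empty system. *Packet $k$* is the $k$th packet served. It arrives at $T_{\rm A}(k)$, starts service at $S_k$, and has waiting time $W_k=S_k-T_{\rm A}(k)$ and service time $X_k$.

Throughout, $\{Z_j\}$ and $\{X_k\}$ are independent i.i.d. sequences of strictly positive variables, with generic elements $Z$ and $X$ and finite means $1/\lambda$ and $1/\mu$. No densities are assumed. A packet arriving exactly at a departure instant is served immediately.

Let $\tau(t)$ be the first arrival time strictly after $t$, and let $\alpha(t)$ be the time since the last arrival at or before $t$. In GI/GI/1/2*,

$$S_1=0,\qquad S_{k+1}=\max\{S_k+X_k,\tau(S_k)\},\qquad W_k=\alpha(S_k). \tag{3}$$

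In GI/GI/1/1, $S_{k+1}$ is the first arrival time at or after $S_k+X_k$, and $W_k=0$.

The AoI is $\Delta(t)=t-\max\{T_{\rm A}(k):S_k+X_k\le t\}$, taken to be infinite before the first departure. The violation probability of GI/GI/1/2* is

$$P(d)=\lim_{T\to\infty}\frac1T\int_0^T\mathbb P(\Delta(t)>d)\,dt .$$

We will show that this limit always exists. It agrees with the definition $\lim_t\mathbb P(\Delta(t)>d)$ of [1] whenever the latter exists, and it equals one for $d<0$.

| Symbol | Meaning |
|---|---|
| $\nu$, $\rho$ | departure rate $\lim_k k/S_k$ and busy fraction $\nu/\mu$ of GI/GI/1/2* |
| $P_1$, $\nu_1$, $\rho_1$ | the corresponding quantities for GI/GI/1/1 |
| $\bar F_V(x)$ | $\mathbb P(V>x)$ |
| $V^e$ | equilibrium version of $V$, with density $\bar F_V(x)/\mathbb E[V]$ on $x\ge0$ |
| $e(x)$ | $\mathbb P(Z^e>x)$, the time average of $\mathbb P(\alpha(t)>x)$ |
| $m(x)$ | $\mathbb E[\min\{Z,x\}]$ |
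| $U(x)$, $u$ | $\sum_{j\ge0}\mathbb P(T_j<x)$ and $\mathbb E[U(X)]$ |

In expressions such as $X+X'+X^e$, the generic variables are independent, and $X',X''$ are copies of $X$. Adapting the quantity $g(k)$ of [1], put

$$g_d(a,l)=\int_0^l\mathbf 1\{a+y>d\}\,dy=\min\{l,(a+l-d)^+\}=(a+l-d)^+-(a-d)^+ .$$

For independent $Q$ and $V$,

$$\mathbb E[g_d(Q,V)]=\mathbb E[V]\,\mathbb P(Q+V^e>d). \tag{4}$$

We use Wald's identity and the renewal and renewal-reward theorems [11]. We also use Erickson's inequalities [12],

$$x/m(x)\le U(x)\le2x/m(x),\qquad x>0, \tag{5}$$

which follow from Wald's identity for the steps $\min\{Z_j,x\}$ and imply $u<\infty$. If $\mathbb E[Z^2]<\infty$, Lorden's inequality [13] gives $U(x)\le\lambda x+\lambda^2\mathbb E[Z^2]$.

Let $\mathcal F_k$ be generated by $X_1,\dots,X_{k-1}$ and the arrival times up to and including $\tau(S_k)$. Given the service times, the index of that arrival is a stopping time. Hence $X_k,X_{k+1},\dots$ and the inter-arrival times after $\tau(S_k)$ are independent of $\mathcal F_k$ and have their original joint distribution.

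In particular, given $\mathcal F_k$ and $X_k$, a half-open interval of length $h$ contains on average at most $U(h)$ arrivals later than $S_k$. To see this, restart the renewal process at the first such arrival.

## III. General Results

We first separate one service time from the AoI. We then bound the two unknown quantities that remain, the waiting time and the departure rate.

### A. AoI: A Decomposition

Let $Y(t)=t-T_{\rm A}(k)$ for $S_k\le t<S_{k+1}$. This is the age of the packet most recently taken into service. Let $H(x)$ be the time average of $\mathbb P(Y(t)>x)$, so that $H(x)=1$ for $x<0$. The next proof follows the first packet generated after time $t-d$, a device also used in [9], [10].

**Lemma 1.** *In either system, if $H(x)$ exists for all $x$, then the violation probability exists and equals $\mathbb E[H(d-X)]$.*

*Proof.* For $t>d\ge0$, let $k^*=\min\{k:T_{\rm A}(k)\ge t-d\}$. Then $\Delta(t)>d$ if and only if $S_{k^*}+X_{k^*}>t$. The event $\{k^*=k\}$ and the time $S_k$ are determined by the arrivals and $X_1,\dots,X_{k-1}$. Hence $X_{k^*}$ is distributed as $X$ and is independent of $S_{k^*}$.

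For $x\le d$, the events $\{S_{k^*}>t-x\}$ and $\{Y(t-x)>d-x\}$ coincide. For $x>d$, the first event is certain. Average over $t$ and integrate over the distribution of $X$, using dominated convergence. ∎

In GI/GI/1/1, the times $S_k$ form a renewal process. Its cycle is $C=X+I$, where $I$ is the idle time following the service $X$, and Wald's identity gives $\mathbb E[C]=u/\lambda$. Lemma 1 therefore recovers the formula of [5, Theorem 6]:

$$P_1(d)=\mathbb P(X'+C^e>d)=\nu_1\mathbb E[g_d(X',C)],\qquad \nu_1=\lambda/u, \tag{6}$$

where $X'$ is independent of $C$. From here to the end of Section IV, we consider GI/GI/1/2*.

### B. Bounds for the Waiting Time

Let $M=\min\{X,Z\}$, and for $s\ge0$ define

$$\beta(s)=\min\Big\{\bar F_X(s),\ \inf_{h>0}\frac{2\,\mathbb E[(M+h-s)^+]}{m(h)}\Big\}. \tag{7}$$

This function is non-increasing and tends to zero. Let $\hat W\ge0$ be a random variable with $\mathbb P(\hat W>s)=\beta(s+)$ for $s\ge0$. Then $\hat W\le_{\rm st}X$, where $\le_{\rm st}$ is the usual stochastic order. Also, if $M\le b$ almost surely, then $\hat W\le b$, as is seen by taking $h=s-b$ for $s>b$.

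**Lemma 2.** *For all $k\ge1$ and all $s$, $\ \mathbb P(W_{k+1}>s\mid\mathcal F_k)\le\mathbb P(\hat W>s)$.*

*Proof.* Let $s\ge0$. To an arrival at time $t\in(S_k,S_k+X_k]$, assign the *residual* $r=S_k+X_k-t$, which is less than $X_k$. This arrival becomes packet $k+1$, with waiting time $r$, exactly when the next inter-arrival time exceeds $r$. If there is no such arrival, then $W_{k+1}=0$. Thus $W_{k+1}<X_k$, which gives the first term of (7). Summing over the arrivals in this service also gives

$$\mathbb P(W_{k+1}>s\mid\mathcal F_k)=\mathbb E\Big[\sum\mathbf 1\{r>s\}\bar F_Z(r)\,\Big|\,\mathcal F_k\Big]. \tag{8}$$

Fix $h>0$ and $i\ge0$. Residuals in $(s+ih,s+(i+1)h]$ occur only if $X_k>s+ih$. Given $\mathcal F_k$ and $X_k$, their expected number is at most $U(h)$, and each contributes at most $\bar F_Z(s+ih)$. Since $\bar F_X\bar F_Z=\bar F_M$, the quantity (8) is at most

$$U(h)\sum_{i\ge0}\bar F_M(s+ih)\le\frac{U(h)}h\int_{s-h}^\infty\bar F_M(v)\,dv\le\frac{2\,\mathbb E[(M+h-s)^+]}{m(h)},$$

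where the last step uses (5). The claim follows by right-continuity in $s$. ∎

Let $N$ be the first $k$ for which $(S_k,S_k+X_k]$ contains no arrival. This is the number of services in the first busy period. If $\mathbb P(X<Z)>0$, fix $0<x_0<z_0$ with $\mathbb P(X\le x_0)\mathbb P(Z\ge z_0)>0$, and set

$$\ell=\Big\lceil\frac{z_0}{z_0-x_0}\Big\rceil,\qquad p=\big(\mathbb P(X\le x_0)\,\mathbb P(Z\ge z_0)\big)^\ell .$$

The next proof is the familiar argument that short services and long inter-arrival times empty a queue; compare [9, Proposition 2].

**Lemma 3.** *If $\mathbb P(X<Z)>0$, then $\mathbb P(N\ge k+\ell)\le(1-p)\,\mathbb P(N\ge k)$ for all $k\ge1$.*

*Proof.* The event $\{N\ge k\}$ belongs to $\mathcal F_k$. With conditional probability at least $p$, the times $X_k,\dots,X_{k+\ell-1}$ are at most $x_0$ and the $\ell-1$ inter-arrival times after $\tau(S_k)$ are at least $z_0$. The $\ell$th arrival after $S_k$ is then later than $S_k+(\ell-1)z_0\ge S_k+\ell x_0$.

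If $N\ge k+\ell$, however, these $\ell$ services run back to back and each contains an arrival. This would put $\ell$ arrivals in $(S_k,S_k+\ell x_0]$, a contradiction. ∎

We now split $H$ according to whether the server is busy. For Poisson arrivals, a corresponding split appears in [6, Theorem 2].

**Lemma 4.** *The rate $\nu$ exists almost surely and is a positive constant. The Cesàro averages of the distributions of $W_k$ converge weakly to that of a variable $W\le_{\rm st}\hat W$. The function $H$ exists, is the tail of a probability distribution, and satisfies $H(x)\ge e(x)$ and*

$$H(x)=\rho\,\mathbb P(W+X^e>x)+\iota(x),\qquad0\le\iota(x)\le\min\{1-\rho,e(x)\}. \tag{9}$$

*Proof.* Appendix A treats the case $\mathbb P(X<Z)=0$, in which $\rho=1$ and $\iota=0$.

Otherwise, $\mathbb E[N]<\infty$ by Lemma 3, and the system regenerates at the arrival instant $S_{N+1}$. The expected number of arrivals in $[0,S_{N+1})$ is at most $1+u\mathbb E[N]$, so $L=\mathbb E[S_{N+1}]$ is finite by Wald's identity. The renewal-reward theorem gives the existence of all the limits, with

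$$\nu=\frac{\mathbb E[N]}L,\qquad\mathbb P(W\in B)=\frac1{\mathbb E[N]}\sum_{k\ge1}\mathbb P(N\ge k,\,W_k\in B). \tag{10}$$

It also identifies $H$ as the tail of the normalized occupation measure of $Y$ over one cycle. By (4), the service periods contribute

$$\frac1L\sum_{k\ge1}\mathbb E\big[\mathbf 1\{N\ge k\}\,g_x(W_k,X_k)\big]=\rho\,\mathbb P(W+X^e>x)$$

to $H(x)$. Let $\iota(x)$ be the contribution of the idle periods. They occupy a fraction $1-\rho$ of the time, and $Y(t)=\alpha(t)$ during them. This proves (9).

In both cases, $Y(t)\ge\alpha(t)$ gives $H\ge e$. The ordering $W\le_{\rm st}\hat W$ follows from Lemma 2, because it is preserved under mixtures and weak limits. ∎

Lemmas 1 and 4 show that $P(d)$ exists and that

$$P(d)\ge\mathbb P(X+Z^e>d),\qquad P(d)\ge\rho\,\mathbb P(X+W+X^e>d)\ge\rho\,\mathbb P(X+X^e>d). \tag{11}$$

### C. Bounds for the Departure Rate

Let $c_n$ be the expected number of arrivals in $[0,S_{n+1}]$. It involves only the first $n$ services of (3). A block argument of the usual subadditive type shows that $c_n$ determines $\nu$ to an accuracy that does not depend on the distributions.

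**Lemma 5.** *We have $\nu\le\min\{\lambda,\mu\}$ and, for every $n\ge1$,*

$$\frac\lambda u\le\nu\le\frac{2\lambda}u,\qquad\frac{n\lambda}{c_n}\le\nu\le\frac{(n+1)\lambda}{c_n}. \tag{12}$$

*Proof.* The interval $(S_k,S_{k+1}]$ contains an arrival and has length at least $X_k$. This gives the first claim.

Let $A_k$ count the arrivals in $(0,S_k]$, so that $A_k/k\to\lambda/\nu$ almost surely. The increment $A_{k+1}-A_k$ is at most the number of arrivals in $[\tau(S_k),\tau(S_k)+X_k)$. The distribution of this number does not depend on $k$, and its mean is $u$. Hence $\{A_k/k\}$ is uniformly integrable, and $\mathbb E[A_k]/k\to\lambda/\nu\le u$.

The recursion (3) is non-decreasing in $S_k$, and $S_k<\tau(S_k)\le S_{k+1}$. Start a fresh copy of the recursion at time $\tau(S_k)$, with the same subsequent arrivals, and run it for $n$ steps. With service times $X_k,\dots,X_{k+n-1}$, it ends no earlier than $S_{k+n}$. With service times $X_{k+1},\dots,X_{k+n}$, it ends no later than $S_{k+n+1}$. Therefore

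$$\mathbb E[A_{k+n}-A_k]\le c_n\le\mathbb E[A_{k+n+1}-A_k].$$

Summing over consecutive blocks gives $n\lambda/\nu\le c_n\le(n+1)\lambda/\nu$. Finally, $S_2\ge X_1$ implies $c_1\ge u$, and so $\nu\le2\lambda/u$. ∎

Call $\hat\nu$ *admissible* if $\nu\le\hat\nu\le\min\{\lambda,\mu\}$. By (5) and (12), the following choices are admissible:

$$\hat\nu=\min\Big\{\lambda,\mu,\frac{2\lambda}{\mathbb E[X/m(X)]}\Big\}\le4\nu,\qquad\hat\nu=\min\Big\{\lambda,\mu,\frac{(n+1)\lambda}{c_n}\Big\}\le\Big(1+\frac1n\Big)\nu. \tag{13}$$

## IV. The GI/GI/1/2* System

### A. Exact Expressions

Define measures on $[0,\infty)$ by letting $\sigma_1$ be the unit mass at zero and setting

$$\sigma_{k+1}(B)=\int\sigma_k(dw)\sum_{j\ge0}\mathbb P\big(Z>w,\ w+X-Z-T_j\in B\big),\qquad B\subseteq[0,\infty). \tag{14}$$

Here $X$, $Z$ and $\{T_j\}$ are independent. Put $\sigma=\sum_{k\ge1}\sigma_k$, write $|\cdot|$ for total mass, and let

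$$r_d(w)=\mathbb E\big[\mathbf 1\{Z>w\}\,g_d\big(X'+w,\max\{X,Z-w\}\big)\big].$$

**Theorem 1.** *(i) If $\mathbb P(X<Z)>0$, then $|\sigma|<\infty$ and*

$$P(d)=\frac\lambda{|\sigma|}\int r_d(w)\,\sigma(dw). \tag{15}$$

*(ii) If $\mathbb P(X<Z)=0$, then $P(d)=\mathbb P(X+W+X^e>d)$. Here $W$ is distributed as $h\lfloor Z^e/h\rfloor$ if $h$ is the largest positive number with $X,Z\in h\mathbb Z$ almost surely, and as $Z^e$ if there is no such number.*

*Proof.* Part (ii) follows from Lemma 1 and Appendix A.

For (i), let $\tilde\sigma_1=\sigma_1$. Let $\tilde\sigma_{k+1}(B)$ be the expected number of arrivals during service $k$ with residual in $B$, counted on the event $\{N\ge k\}$. Let $\hat Z_k$ be the inter-arrival time that follows packet $k$. We claim that

$$\mathbb P(N\ge k,\ W_k\in dw,\ \hat Z_k\in dz)=\tilde\sigma_k(dw)\,\mathbf 1\{z>w\}\,\mathbb P(Z\in dz). \tag{16}$$

This is clear for $k=1$. An arrival counted by $\tilde\sigma_{k+1}$ becomes packet $k+1$ exactly when the following inter-arrival time exceeds its residual. That inter-arrival time is independent of $\mathcal F_k$, $X_k$ and the time of the arrival. Summing over the arrivals proves (16) for $k+1$.

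Given $W_k=w$ and $\hat Z_k=z$, the residuals during service $k$ are distributed as the non-negative terms of $w+X-z-T_j$, $j\ge0$. By (16), the measures $\tilde\sigma_k$ therefore satisfy (14), and so $\tilde\sigma_k=\sigma_k$.

It follows that $|\sigma|$ is the expected number of arrivals in $[0,S_{N+1})$, which is finite. Wald's identity gives $L=|\sigma|/\lambda$. On $[S_k,S_{k+1})$, the process $Y$ starts at $W_k$ and grows at unit rate for a time $\max\{X_k,\hat Z_k-W_k\}$. By the renewal-reward theorem and (16),

$$H(x)=\frac\lambda{|\sigma|}\int\mathbb E\big[\mathbf 1\{Z>w\}\,g_x(w,\max\{X,Z-w\})\big]\,\sigma(dw).$$

Lemma 1 now gives (15). ∎

***Remark 1:*** For exponential inputs with $\lambda=\mu=1$, the measure $\sigma_{k+1}$ has density $2^{1-k}e^{-w}$. Then (15) gives $P(d)=\frac13[(6d-1)e^{-d}+(d+4)e^{-2d}]$, in agreement with the density stated in [6, Section 1].

### B. Upper Bound and Its Worst-Case Performance

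The series $\sigma$ may need many terms when busy periods are long. We now give a bound that avoids it. For an admissible $\hat\nu$, put $\hat\rho=\hat\nu/\mu$ and $q(x)=\mathbb P(\hat W+X^e>x)$, and define

$$\psi(x)=e(x)+\min\{\hat\rho,\,1-e(x)\}\,q(x),\qquad\Phi(d)=\mathbb E[\psi(d-X)]. \tag{17}$$

Considering the two values of the minimum shows that

$$\max\{e,\hat\rho q\}\le\psi\le e+\hat\rho q. \tag{18}$$

The relative guarantee rests on the following lemma. Its proof uses a three-variable inequality in the spirit of Popoviciu's [14].

**Lemma 6.** *For every $d\ge0$,*

$$\mathbb P(X+X'+X^e>d)\le\tfrac32\,\mathbb P(X+X^e>2d/3).$$

*Proof.* We first show that, for $x_1,x_2,x_3\ge0$ with sum $s$,

$$3(s-d)^++\sum_i\big(\tfrac32x_i-d\big)^+\le\sum_{i<j}\Big[(x_i+x_j-d)^++\big(\tfrac32(x_i+x_j)-d\big)^+\Big]. \tag{19}$$

If $s\le d$, compare the terms in $x_1,x_2,x_3$ on the left with the second terms for the pairs $\{1,2\},\{2,3\},\{1,3\}$, respectively.

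Now let $s>d$. Assume $x_1\ge x_2\ge x_3$, and let $k$ be the number of indices with $\frac32x_i>d$. The left side equals $3s+\frac32(x_1+\dots+x_k)-(3+k)d$. It therefore suffices to choose $3+k$ of the six numbers $x_i+x_j$ and $\frac32(x_i+x_j)$ with sum at least $3s+\frac32(x_1+\dots+x_k)$.

The three numbers $\frac32(x_i+x_j)$ sum to $3s$, which settles $k=0$. The other cases are as follows.

- If $k=3$, take all six numbers. Their sum is $5s$.
- If $k=2$, add $x_1+x_2$ and $x_1+x_3$ to those three. They contribute at least $2x_1+x_2\ge\frac32(x_1+x_2)$.
- If $k=1$ and $x_2\ge x_1/2$, add $x_1+x_2\ge\frac32x_1$ to those three.
- If $k=1$ and $x_2<x_1/2$, take instead the four numbers that involve $x_1$. Their sum is $5x_1+\frac52(x_2+x_3)$, which exceeds $3s+\frac32x_1$ by $\frac12(x_1-x_2-x_3)\ge0$.

This proves (19). Apply it to $(X,X',X'')$, take expectations and divide by three:

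$$\mathbb E[(X+X'+X''-d)^+]-\mathbb E[(X+X'-d)^+]\le\tfrac32\Big(\mathbb E\big[(X+X'-\tfrac{2d}3)^+\big]-\mathbb E\big[(X-\tfrac{2d}3)^+\big]\Big).$$

Multiplying by $\mu$ and using (4) completes the proof. ∎

**Theorem 2.** *For every GI/GI/1/2\* system and every admissible $\hat\nu$, we have $P(d)\le\Phi(d)$ for all $d\ge0$. The bound has the following guarantees, each valid for all $d\ge0$.*

*(i) With no further assumption,*
$$\Phi(d)-P(d)\le\frac32\,\frac{\hat\nu}\nu\,P(2d/3).$$

*(ii) There are finite $K$ and $b$, depending only on the distributions of $X$ and $Z$, such that $\Phi(d)\le K\,P(d-b)$. One can take $b=0$ if, for some $c>0$,*
$$\bar F_X(x+1)\ge c\,\bar F_X(x)\qquad\text{for all }x\ge0. \tag{20}$$

*(iii) $\Phi(d)-P(d)\le\lambda/\mu$. If $\mathbb E[Z^2]<\infty$, then also $\Phi(d)-P(d)\le\frac72\mu\lambda\mathbb E[Z^2]$.*

*Proof.* Lemma 4 gives $H\le\rho q+\min\{1-\rho,e\}$. If $\rho\le1-e$, the right side is $e+\rho q\le\psi$. If $\rho>1-e$, it is

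$$1-\rho(1-q)\le1-(1-e)(1-q)=\psi .$$

Thus $H\le\psi$, and Lemma 1 gives $P\le\Phi$.

For (i), use (18) and $\hat W\le_{\rm st}X$ to obtain

$$\Phi(d)\le\mathbb P(X+Z^e>d)+\hat\rho\,\mathbb P(X+X'+X^e>d). \tag{21}$$

The first term is at most $P(d)$ by (11). By Lemma 6 and (11), the second is at most

$$\frac32\,\frac{\hat\nu}\nu\,\rho\,\mathbb P(X+X^e>2d/3)\le\frac32\,\frac{\hat\nu}\nu\,P(2d/3).$$

Parts (ii) and (iii) are proved in Appendix B. ∎

Part (i) has a direct meaning for design. Suppose the system meets the limit $d$ with violation probability $\varepsilon$. With $\hat\nu=\nu$, the bound certifies the limit $3d/2$ with violation probability at most $\frac52\varepsilon$, however small $\varepsilon$ is. If $\nu$ is unknown, the two choices in (13) make the coefficient in (i) at most $6$ and $\frac32(1+1/n)$, respectively.

By (ii), $d^{-1}\log\Phi(d)$ and $d^{-1}\log P(d)$ have the same upper and lower limits as $d\to\infty$. Condition (20) holds, for example, for gamma, shifted-exponential, lognormal and Pareto service times. In these cases $\Phi/P$ is bounded uniformly in $d$.

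By (iii), the bound is asymptotically tight at low load. It is also asymptotically tight at high load, with error $O(\mu/\lambda)$, provided $\lambda^2\mathbb E[Z^2]$ stays bounded.

***Remark 2:*** The derivation of (1) takes the mean of an inter-arrival time adjacent to a served packet to be $1/\lambda$. By (16), the one following a served packet is biased towards large values. For a concrete failure of (1), let $X=1$, and let $Z$ equal $0.01$ with probability $0.99$ and $100$ otherwise. By (5) and (12),

$$1/\nu\ge\mathbb E[Z]/(2m(1))=1.0099/0.0398>25,$$

so $\eta<0$. With $\hat\nu=\nu$, no upper bound can then satisfy (1). Part (iii) supplies an additive guarantee that does cover such arrivals. We do not claim that $\Phi\le\Phi_2$ pointwise.

### C. Optimality of the Guarantee

Call a sequence of systems *nearly deterministic* if $Z=1$ and $0<X\le2$ in each system, and $\mathbb P(X=1)\to1$. Along such a sequence, $u=\mathbb E[\lceil X\rceil]\to1$. Lemma 5 then shows that $\nu$, $\rho$ and every admissible $\hat\nu$ tend to one. Also, $X^e$ converges in distribution to the uniform distribution on $[0,1]$.

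**Definition 1.** A bound $\Psi$ is *continuous* if, for each $d\in(2,3)$, $\Psi(d)$ has one and the same limit $\Psi_0(d)$ along all nearly deterministic sequences.

This is a weak requirement. It holds for every bound that is continuous in the service-time distribution with respect to total variation. It holds for $\Phi_2$ of [1] with admissible $\hat\nu$, since for $Z=1$ that bound is $\hat\nu$ times the expectation of a bounded function of two service times.

It also holds for $\Phi$. Indeed, $\hat W\le1$, while (7) gives $\beta(s)\ge\mathbb P(X=1)$ for $s<1$. Hence $\hat W\to1$ in probability, and $\Phi(d)\to3-d$ for $d\in(2,3)$.

**Theorem 3.** *Let $\Psi$ be continuous. Suppose that, for constants $A,B\ge0$ and $\theta>0$,*

$$P(d)\le\Psi(d)\le A\,P(d)+B\,P(\theta d)$$

*for all GI/GI/1/2\* systems and all $d\ge0$. Then $\theta\le2/3$. If $\theta=2/3$, then $B\ge3/2$.*

*Proof.* We construct two nearly deterministic sequences with very different AoI. Let $d\in(2,3)$.

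**Sequence 1.** Let $X=1/2$ with probability $1/n$, and $X=1$ otherwise. Every arrival is served at once, so $Y=\alpha$ and $P(y)=\mathbb P(X+Z^e>y)$. Thus $P(y)=0$ for $y\ge2$, and $P(2d/3)\to2-2d/3$.

**Sequence 2.** For $n\ge2$, put $\epsilon=n^{-4}$. Let $X=2-\epsilon$ with probability $1/n$, $X=\epsilon/2$ with probability $1/n^2$, and $X=1$ otherwise.

By (3), $W_k$ stays in $\{0,\epsilon,\dots,1-\epsilon\}$. A unit service leaves it unchanged, a long service subtracts $\epsilon$ modulo one, and a short service resets it to zero. Hence $W_k=(-J_k\epsilon)\bmod1$, where $J_k$ counts the long services since the last short one, or since the start.

As $k\to\infty$, $J_k$ converges in distribution to $J$ with $\mathbb P(J=j)=r(1-r)^j$, $j\ge0$, where $r=1/(n+1)$. Consequently, as $n\to\infty$,

$$\mathbb P(W\ge1-n^{-2})\ge\mathbb P(1\le J\le n^2)=(1-r)-(1-r)^{n^2+1}\to1 .$$

By (11), $\liminf_nP(d)\ge3-d$.

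Sequence 2 shows that $\Psi_0(d)\ge3-d>0$. If $\theta>2/3$, choose $d\in(2,3)$ with $\theta d>2$. Sequence 1 then gives $\Psi_0(d)\le0$, a contradiction. If $\theta=2/3$, Sequence 1 gives $3-d\le\frac23B(3-d)$, so $B\ge3/2$. ∎

With $\hat\nu=\nu$, Theorem 2(i) attains both constants. Since $\nu\to1$ along both sequences, the obstruction is not caused by uncertainty about the departure rate.

### D. Convergent Two-Sided Bounds

For a fixed system, the gap can be made arbitrarily small. If $\mathbb P(X<Z)=0$, Theorem 1(ii) is already a closed form. Otherwise, let $P^{(n)}(d)$ be (15) with $\sigma$ replaced by $\sigma^{(n)}=\sigma_1+\dots+\sigma_n$, and put

$$\zeta_n=\frac{u\ell}p\int\bar F_Z(w)\,\sigma_n(dw).$$

**Theorem 4.** *If $\mathbb P(X<Z)>0$, then $\zeta_n\le(u\ell/p)(1-p)^{\lfloor(n-1)/\ell\rfloor}$ and, for all $d\ge0$,*

$$\frac{P^{(n)}(d)}{1+\zeta_n}\le P(d)\le P^{(n)}(d)+2\zeta_n\Phi(d).$$

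*The two bounds differ by at most $3\zeta_n\Phi(d)$. If (20) also holds, their relative error tends to zero geometrically in $n$, uniformly in $d$.*

*Proof.* By (16), $\int\bar F_Z\,d\sigma_n=\mathbb P(N\ge n)$. Lemma 3 gives the estimate for $\zeta_n$, and also

$$u\sum_{k\ge n}\mathbb P(N\ge k)\le\zeta_n .$$

Since $|\sigma_{k+1}|\le u\,\mathbb P(N\ge k)$ and $|\sigma^{(n)}|\ge1$, we have $|\sigma|\le(1+\zeta_n)|\sigma^{(n)}|$. The lower bound follows from (15).

The interval $[w,\max\{w+X,Z\})$ is covered by $[w,w+X)$ and $[0,Z)$. By (4),

$$r_d(w)\le\mu^{-1}\bar F_Z(w)\,\mathbb P(X+w+X^e>d)+\lambda^{-1}\mathbb P(X+Z^e>d).$$

By (16), $\bar F_Z(w)\sigma_{k+1}(dw)=\mathbb P(N\ge k+1,W_{k+1}\in dw)$. By Lemma 2, this measure gives mass at most $\mathbb P(N\ge k)\mathbb P(\hat W>s)$ to $(s,\infty)$, for every real $s$. Since $\lambda/\mu\le u\rho$ by (12), we obtain

$$\lambda\int r_d\,d\sigma_{k+1}\le u\,\mathbb P(N\ge k)\big[\rho\,\mathbb P(X+\hat W+X^e>d)+\mathbb P(X+Z^e>d)\big].$$

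The bracket is at most $2\Phi(d)$ by (18). Summing over $k\ge n$ and using $|\sigma|\ge|\sigma^{(n)}|\ge1$ gives the upper bound.

The gap equals $\zeta_nP^{(n)}/(1+\zeta_n)+2\zeta_n\Phi\le3\zeta_n\Phi$. The last claim follows from Theorem 2(ii). ∎

## V. Comparison with the GI/GI/1/1 System

A waiting place shortens idle periods, but it also puts older packets into service. The next theorem bounds both effects and shows that they are not symmetric.

**Theorem 5.** *For the two systems with the same input distributions, and all $d\ge0$,*

$$P(d)\le P_1(d)+3P_1(2d/3),\qquad P_1(d)\le4P(d/2).$$

*No inequality $P(d)\le KP_1(\theta d)$ with $\theta>2/3$, and no inequality $P_1(d)\le KP(\theta d)$ with $\theta>1/2$, holds with $K$ independent of $d$ and of the distributions.*

*Proof.* By (6) and (12), $\rho_1\le\rho\le2\rho_1$. In GI/GI/1/1 we have $Y\ge\alpha$ and $C\ge X$, so

$$P_1(d)\ge\max\{\mathbb P(X+Z^e>d),\ \rho_1\mathbb P(X+X^e>d)\}.$$

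The first inequality follows from (21) with $\hat\nu=\nu$ and Lemma 6.

For the second, note that $C\le2\max\{X,I\}$ and that $g_d(a,2l)\le2g_{d/2}(a,l)$ for $a\ge0$. By (6),

$$P_1(d)\le2\nu_1\mathbb E[g_{d/2}(X',X)]+2\nu_1\mathbb E[g_{d/2}(X',I)].$$

The first term equals $2\rho_1\mathbb P(X+X^e>d/2)$. The quantity $\nu_1\mathbb E[g_x(0,I)]$ is the fraction of time at which the server is idle with elapsed idle time above $x$. Since the elapsed idle time never exceeds $\alpha(t)$, this fraction is at most $e(x)$. The second term is therefore at most $2\mathbb P(X+Z^e>d/2)$. By (11), each term is at most $2P(d/2)$.

**Optimality of $2/3$.** Take Sequence 2 from Theorem 3 and $d\in(2,3)$ with $\theta d>2$. Then $\liminf P(d)\ge3-d$. On the other hand, $C=\lceil X\rceil$, so (6) gives $P_1(\theta d)\to0$.

**Optimality of $1/2$.** Let $X$ and $Z$ each equal $1$ with probability $1/n$, and $1/n$ otherwise. Choose $d\in(1,2)$ with $\theta d>1$. Since $X^e,Z^e\le1$, inequality (21) gives $P(\theta d)\le3/n$ once $1+2/n<\theta d$.

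In GI/GI/1/1, a short service gives $C=Z$ and a long one gives $C\le2$, so $\mathbb E[C]\le4/n$. Suppose a long service begins with $j\le n-1$ short inter-arrival times, followed by a long one. Then $C=1+j/n$. Using $(1-1/n)^{n-1}\ge1/3$,

$$P_1(d)\ge\frac{\mathbb E[(C-d)^+]}{\mathbb E[C]}\ge\frac1{12n}\sum_{j=1}^{n-1}\Big(1+\frac jn-d\Big)^+\longrightarrow\frac{(2-d)^2}{24}>0 .$$

Thus $P_1(d)/P(\theta d)$ is unbounded. ∎

## VI. Conclusion and Future Work

For GI/GI/1/2* with positive, finite-mean inputs, we have given an exact expression for the AoI violation probability and an explicit upper bound with a relative guarantee at every age limit. When the departure rate is given, the constants $2/3$ and $3/2$ in this guarantee are optimal among continuous bounds. When it is not, they can be approached arbitrarily closely.

The convergence rate in Theorem 4 depends on the distributions and can be slow at high load, where a different expansion would be useful. We have not optimized the constant $7/2$ in Theorem 2 or the multiplicative constants in Theorem 5.

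## Appendix

### A. Proof of Lemma 4 and Theorem 1 when $\mathbb P(X<Z)=0$

By independence, there is a constant $c>0$ with $Z\le c\le X$ almost surely. Every service then contains an arrival. Hence $S_k=X_1+\dots+X_{k-1}$ is independent of the arrivals, $\nu=\mu$, and $W_k=\alpha(S_k)$.

If $Z$ is non-arithmetic, the renewal theorem shows that $\alpha(t)$ converges in distribution to $Z^e$. Since $S_k\to\infty$, so does $W_k$.

Suppose instead that $Z$ is arithmetic with span $a$. Then

$$W_k=\alpha\big(a\lfloor S_k/a\rfloor\big)+(S_k\bmod a).$$

By the discrete renewal theorem, the distribution of $\alpha(ja)$ converges in total variation to that of $a\lfloor Z^e/a\rfloor$. As $S_k\ge(k-1)c$, the same holds for the conditional distribution of the first term given $S_k$, uniformly in $S_k$.

The $j$th Fourier coefficient of $S_k\bmod a$ is $\varphi_j^{k-1}$, where $\varphi_j=\mathbb E[\exp(2\pi\mathrm ijX/a)]$. Its Cesàro limit is $\mathbf 1\{\varphi_j=1\}$. The Cesàro limit of the distribution of $S_k\bmod a$ is therefore uniform on $\{0,h,\dots,a-h\}$ if $X$ and $Z$ have largest common span $h$, and uniform on $[0,a)$ otherwise. The density of $Z^e$ is constant on each cell $[ia,(i+1)a)$, so adding the two terms gives the distribution of $W$ stated in Theorem 1(ii).

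Finally, by (4),

$$\mathbb E\int_0^{S_{n+1}}\mathbf 1\{Y(t)>x\}\,dt=\frac1\mu\sum_{k=1}^n\mathbb P(W_k+X^e>x).$$

Take $n=\lfloor\mu T\rfloor$. The law of large numbers gives $\mathbb E|S_{n+1}-T|=o(T)$, and $w\mapsto\mathbb P(w+X^e>x)$ is bounded and continuous. Dividing by $T$ gives $H(x)=\mathbb P(W+X^e>x)$. ∎

### B. Proof of Theorem 2(ii) and (iii)

**Part (ii).** We show that, for some $K_0\ge1$ and $b\ge0$,

$$\mathbb P(\hat W>s)\le K_0\,\mathbb P(W+b>s)\qquad\text{for all real }s. \tag{22}$$

Then (18) and (11) give $\Phi(d)\le(1+K_0/\rho)P(d-b)$.

If $M$ is bounded by $b$, then $\hat W\le b$ and (22) holds with $K_0=1$. Otherwise $Z$ is unbounded, so $\mathbb P(X<Z)>0$.

For $t\ge0$, split according to the position of the last arrival in $[0,t]$, using intervals of unit length. This gives

$$\mathbb P\big(\text{no arrival in }(t,t+h)\big)\le U(1)\sum_{i\ge0}\mathbb P(Z\ge h+i).$$

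Since $\mathbb E[Z]<\infty$, we can fix $h$ so that the right side is at most $1/2$.

Let $s\ge0$ and $i\ge1$. Given any value of $X_1$ above $s+ih$, the first service contains an arrival with residual in $(s+(i-1)h,s+ih)$ with probability at least $1/2$. Taking expectations in (8) with $k=1$ therefore gives

$$\mathbb P(W_2>s)\ge\frac12\sum_{i\ge1}\bar F_M(s+ih)\ge\frac{\mathbb E[(M-s-h)^+]}{2h}.$$

The event $\{W_2>s\}$ implies $N\ge2$, so (10) gives $\mathbb P(W>s)\ge\mathbb P(W_2>s)/\mathbb E[N]$. By (7),

$$\mathbb P(\hat W>s+2h)\le\frac{2\,\mathbb E[(M-s-h)^+]}{m(h)}\le\frac{4h\,\mathbb E[N]}{m(h)}\,\mathbb P(W>s).$$

This proves (22) with $b=2h$ and $K_0=4h\mathbb E[N]/m(h)$, since (22) is trivial for $s<b$.

Now assume (20). It extends to $x<0$, because then $\bar F_X(x+1)\ge\bar F_X(1)\ge c$. Let $Y$ have tail $H$. Since $P(d)=\mathbb E[\bar F_X(d-Y)]$, we obtain $P(d-b)\le c^{-\lceil b\rceil}P(d)$, which removes the shift.

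**Part (iii).** By Lemma 1, it suffices to bound $\psi(x)-H(x)$ for $x\ge0$, as the difference vanishes for $x<0$. From (18) and $H\ge e$, we have $\psi-H\le\hat\rho\le\lambda/\mu$.

For the second bound, put $\kappa=\lambda\mathbb E[Z^2]$. By (17) and (9), $\psi\le q+e(1-q)$ and $H(x)\ge\bar F_{X^e}(x)-(1-\rho)$. The density of $X^e$ is at most $\mu$, so

$$q(x)-\bar F_{X^e}(x)\le\mu\mathbb E[\hat W],\qquad1-q(x)\le\mu x .$$

Therefore

$$\psi(x)-H(x)\le\mu\mathbb E[\hat W]+\mu x\,e(x)+(1-\rho). \tag{23}$$

The inequality $x(Z-x)^+\le Z^2/4$ gives $x\,e(x)\le\kappa/4$. It also gives $m(h)\ge\mathbb E[Z](1-\kappa/(4h))$. Using (7) with $M\le Z$ and $h=3\kappa/4$,

$$\mathbb E[\hat W]\le h+\int_h^\infty\frac{2\,\mathbb E[(Z+h-s)^+]}{m(h)}\,ds=h+\frac{\mathbb E[Z^2]}{m(h)}\le\frac94\kappa .$$

Lastly, (12) and Lorden's inequality give $1/\nu\le u/\lambda\le1/\mu+\kappa$, so $1-\rho\le\nu\kappa\le\mu\kappa$. The right side of (23) is thus at most $(\frac94+\frac14+1)\mu\kappa=\frac72\mu\kappa$. ∎
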